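# NASH INDICES AND OPTIMAL QUEUE LENGTH TAILS IN SMOOTH, NONDEGENERATE M/G/1 QUEUES

Claude

*Autonomous unpublished manuscript*

We use Nash's indices for bandits with multiplicative influence to find how light a scheduler can make the tail of the stationary number $N$ of jobs in an M/G/1 queue whose service law has a bounded, positive, smooth hazard rate. Suppose that service times are unknown and that an explicit minimax problem has a unique, nondegenerate interior solution. Then the best tail a single policy can achieve has order $n^{\beta-1}z_*^{-n}$, where $\beta>1$ is determined by the Hessian at that solution. For hazard rates which rise and then fall to zero, Nash index policies minimise $Ez^N$ exactly and, under a nondegeneracy condition, one of them attains the least tail constant. Under a similar condition we obtain exact asymptotics for the least possible value of $P(N\ge n)$ when service times are known.

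**1. Introduction.** Nash (1980) extended the index theorem of Gittins (1979) to bandits in which the return from the active arm is multiplied by a product of *influences*, one from each idle arm. Glazebrook (1993) interpreted the resulting indices through retirement problems, and found that some states call for a minimisation problem with a *retirement penalty*. We apply these ideas to the question of how unlikely a scheduler can make a long queue. The link is simple. Give each job influence $z$ while it is present and influence 1 once it has left. The product of the influences is then $z^N$.

Jobs arrive at a single server in a Poisson stream of rate $\lambda$. Their service times are independent copies of $S$, where

$$H(a)=P(S>a)=\exp\Big\{-\int_0^a\mu(t)\,dt\Big\},\qquad \rho=\lambda ES<1.$$

Throughout, *the hazard rate $\mu$ is bounded and continuous on $[0,\infty)$, and positive and twice continuously differentiable on $(0,\infty)$.*

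The *age* of a job is the service it has received. A *policy* divides the server among the jobs present on the basis of the history to date. It may preempt, it never idles and it starts afresh in each busy period. Except in Section 5, it learns a service time only on completion. Given $z_*>1$ and $\beta>0$, the *tail constant* of a policy $\pi$ is

$$c(\pi)=\limsup_{n\to\infty}\,n^{1-\beta}z_*^{\,n}P_\pi(N\ge n). \tag{1.1}$$

We identify the right $z_*$ and $\beta$ in three settings.

1. Under a saddle point condition (Condition S), with no restriction on the overall shape of $\mu$, some policy has $P(N\ge n)\sim cn^{\beta-1}z_*^{-n}$, and $c(\pi)$ is bounded away from zero over all policies (Theorem 5). Here $\beta>1$, so no policy has a purely geometric tail at the best rate.
2. When $\mu$ rises and then falls to zero, as for the lognormal law, a Nash index policy minimises $Ez^N$ for each $z\in(1,z_*)$ (Theorem 6). Under a nondegeneracy condition, the limit of these policies as $z\uparrow z_*$ minimises $c(\pi)$ (Theorem 7).
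3. When service times are known, $\min_\pi P_\pi(N\ge n)$ has asymptotics of the same form under a nondegeneracy condition. This condition holds for almost every $\lambda$ if the equation $a\mu(a)=1$ has at most countably many roots (Theorem 9).

The power $\beta$ is not universal. For unknown Pareto service times of index $\alpha>2$ it tends to $\{\alpha/(\alpha-2)\}^{1/2}$ in heavy traffic.

The lower bounds in results 1 and 2 concern one policy as $n\to\infty$. They do not exclude gains from retuning the policy for each $n$. Such gains are excluded in result 3, and also for decreasing hazard rates (Corollary 8). In the generality of result 1 we do not find the best constant.

Two optimal policies are classical. Shortest remaining processing time (SRPT) minimises the queue length pathwise [Schrage (1968)]. For unknown service times with a decreasing hazard rate, the foreground–background (FB) policy, which serves the youngest jobs, minimises it stochastically at every time [Righter and Shanthikumar (1989)]. Queue length transforms for these policies are due to Schassberger (1990) and to Pechinkin [see Nuyens and Wierman (2008)]. We rederive them in the forms we need. Much less is known about tails. Nuyens (2004) gives a geometric upper bound for FB under log-convex densities, and Nuyens and Zwart (2006) raise the large deviations of the SRPT queue length as an open question.

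Our lower bounds adapt the integral formula of Whittle (1980). Crosbie and Glazebrook (2000) extended Nash's theorem to discounted branching bandits. Brázdil, Esparza, Kiefer and Luttenberger (2012) used product submartingales to bound overflow probabilities for finitely many task types. Atar, Goswami and Shwartz (2014) treated exponential queue length costs in the multiclass M/M/1 queue on the logarithmic scale. The idea of minimising a tail constant by optimising a transform near its singularity, with negatively discounted indices, is due to Yu and Scully (2024) and Harlev, Yu and Scully (2025). They study response times, for which the singularity is a simple pole.

Section 2 evaluates a class of policies. Results 1, 2 and 3 are proved in Sections 3, 4 and 5.

**2. Layered policies.** Let $\tau$ be the length of a busy period begun by one job. Its law does not depend on the policy, and renewal theory gives

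$$G_\pi(z)\triangleq E_\pi z^N=(1-\rho)\Big\{1+\lambda E_\pi\int_0^\tau z^{N(t)}dt\Big\}. \tag{2.1}$$

Our results are expressed through the functions

$$F(s,a,z)=\lambda\{E(e^{sS};S\le a)+ze^{sa}H(a)-1\}-s,$$

$$Z(s,a)=\frac{1+s/\lambda-E(e^{sS};S\le a)}{e^{sa}H(a)}.$$

With subscripts denoting partial derivatives,

$$F_z=\lambda e^{sa}H(a),\qquad F=F_z\,(z-Z),\qquad F_a=F_z\{zs-(z-1)\mu(a)\}. \tag{2.2}$$

If a job is served from age $x$ to age $b$, and influence is inflated at rate $s$, its expected final influence is

$$Q(s;x,b)\triangleq E\big[e^{s(S\wedge b-x)}z^{1(S>b)}\mid S>x\big]=z+\frac{F(s,b,z)-F(s,x,z)}{\lambda e^{sx}H(x)}. \tag{2.3}$$

For $a,z>0$ the function $F$ is strictly convex in $s$. Also $Z(0,a)=1$, $Z_s(0,a)>0$, and $Z(s,a)<0$ for large $s$. Hence $Z(\cdot,a)$ has a unique maximiser $s(a)>0$. Call the maximum $R(a)$, and put $R(0)=\infty$.

The pair $\{s(a),R(a)\}$ solves $F=F_s=0$. By the implicit function theorem it is $C^3$ on $(0,\infty)$, with $R'=-F_a/F_z$. Where $R'=0$ we have

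$$R''=\Delta/(F_{ss}F_z),\qquad \Delta\triangleq F_{sa}^2-F_{ss}F_{aa}. \tag{2.4}$$

DEFINITION 1. An age $a>0$ is a *saddle age* if $R'(a)=0<R''(a)$. Its *power* is

$$\beta(a)=F_{sa}/\sqrt\Delta=\big(1-F_{ss}F_{aa}/F_{sa}^2\big)^{-1/2},$$

evaluated at $\{s(a),a,R(a)\}$.

At a saddle age, (2.2) gives $F_{sa}=zF_z$, and $\beta(a)>1$ exactly when $\mu'(a)<0$.

Consider a busy period of the queue whose service times are cut off at $a$. Let $Y_a$ be the number of its jobs with $S>a$, and put

$$\theta(a,z)=\lambda(Ez^{Y_a}-1).$$

We write $\theta(a)$ when $z$ is fixed. Conditioning on the first service gives $F(\theta,a,z)=0$ for $|z|\le1$. For $z>1$, counting one generation of the busy period at a time shows that $\theta$ is the least positive root of $F(\cdot,a,z)$, and is infinite if there is none. Thus, for $s>0$ and $z>1$,

$$F(s,a,z)<0\ \Rightarrow\ z<R(a)\ \text{ and }\ \theta(a,z)<s. \tag{2.5}$$

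Fix $z>1$. By (2.5), $\theta$ is bounded near $a=0$. Integration by parts gives

$$F\{cH(a),a,z\}\le H(a)\big[e^{caH(a)}\{c\rho+\lambda(z-1)\}-c\big].$$

Since $aH(a)\to0$, a large choice of $c$ shows that $\theta=O\{H(a)\}$ as $a\to\infty$. By convexity in $z$, both bounds hold for $\theta_z$ too. In particular, $R(a)\to\infty$ at both ends of $(0,\infty)$.

DEFINITION 2. A *layered policy* divides the ages into finitely many intervals $[a,b)$ and gives preemptive priority to the youngest occupied one. In an *FCFS layer* jobs are served one at a time until they leave the layer. In an *FB layer* the youngest jobs share the server equally.

LEMMA 1. *For a layered policy, $G_\pi(z)/(1-\rho)$ is a product of power series with nonnegative coefficients, one for each layer.*

(i) *The factor of an FB layer $[a,b)$ is*

$$\Phi(a,b)=\exp\int_a^b z\theta_z(x,z)\,dx.$$

(ii) *Suppose that $z>1$, $b<\infty$, $\theta(a)<\infty$ and $F\{\theta(a),b,z\}<0$. Then the factor of an FCFS layer $[a,b)$ is finite and equals*

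$$\frac{(z-1)\bar\mu-z\theta(b)}{(z-1)\bar\mu-z\theta(a)}, \tag{2.6}$$

*where $\bar\mu$ is the average of $\mu(t)$ over $[a,b]$ with weight $e^{\theta(a)t}H(t)$.*

PROOF. For a layer boundary $a$, let $\tau_a$ be the first time at which no job is younger than $a$. Then $N(\tau_a)=Y_a$. Put $C_a=1+\lambda E\int_0^{\tau_a}z^{N(t)}dt$.

Let $J$ be the expected integral of $z^{N(t)}$ over those times before $\tau_b$ at which the layer $[a,b)$ is being served. An arrival at such a time starts an independent copy of the period $[0,\tau_a)$, during which the older jobs are frozen. The compensation formula for Poisson arrivals therefore gives $C_b=C_a(1+\lambda J)$. With (2.1), this proves the product form.

(i) Let $0<z\le1$. Cutting an FB layer in two leaves the policy unchanged, so FB factors multiply. By Wald's identity, the expected time given to a layer $[b,b+h)$ before $\tau_{b+h}$ is

$$\int_b^{b+h}H(t)\,dt\Big/\big[1-\lambda E\{S\wedge(b+h)\}\big]=hEY_b+o(h).$$

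With probability tending to 1, no arrival or departure occurs during that time. Its length is then $hY_b$, and $N=Y_b$ throughout. Hence the factor is $1+h\lambda E(Y_bz^{Y_b})+o(h)$, and it is $1+O(h)$ uniformly in $b$. Since $\lambda E(Y_bz^{Y_b})=z\theta_z$, integration gives (i) for $z\le1$, and so as an identity of power series.

(ii) On the clock of this layer, jobs enter as a compound Poisson process with generating function $e^{\theta(a)t}$. Let $N_j$ be the number present when the $j$th service in the layer begins. That service contributes $z^{N_j}I$ to $J$ in conditional expectation, where

$$I=\int_a^be^{\theta(a)(t-a)}H(t)\,dt\Big/H(a).$$

It multiplies the expectation of $z^N$ by $Q/z$, where $Q=Q\{\theta(a);a,b\}<z$. Telescoping shows first that $E\sum_jz^{N_j}<\infty$, and then that

$$(1-Q/z)\,E\sum_jz^{N_j}=Ez^{Y_a}-Ez^{Y_b}.$$

The factor is therefore

$$1+zI\{\theta(a)-\theta(b)\}/(z-Q). \tag{2.7}$$

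By (2.2) and (2.3), $z-Q=I\{(z-1)\bar\mu-z\theta(a)\}$, which gives (2.6). □

The next lemma shows where the power of $n$ comes from. Its last step is a standard argument for logarithmic structures; see Arratia, Barbour and Tavaré (2003).

LEMMA 2. *Let $\zeta>1$ and $0\le a<b\le\infty$. Suppose that $R\ge\zeta$ on $[a,b]$, with equality only at saddle ages in $(a,b)$. If there are no such ages, $\Phi(a,b)$ converges beyond $\zeta$. Otherwise they are finite in number and, with $\beta$ the sum of their powers,*

$$[z^n]\,\Phi(a,b)\sim cn^{\beta-1}\zeta^{-n}\quad\text{for some }c\in(0,\infty).$$

PROOF. Saddle ages are isolated among the minimisers of $R$, and $R\to\infty$ at both ends. This gives finiteness. By our bounds on $\theta_z$, the ages outside a neighbourhood of $\{R=\zeta\}$ contribute to $\log\Phi$ a series which converges beyond $\zeta$.

Fix $x>0$. Since $Z\{s(x),x\}>0$, we have $|s+\lambda|>\lambda|E(e^{sS};S\le x)|$ on the line $\operatorname{Re}s=s(x)$. By Rouché's theorem $Z(\cdot,x)$ has exactly one zero to the left of this line, and $1/Z=O(1/|s|)$ in that half-plane. The local inverse of $Z$ at the zero is $\theta(x,\cdot)$. Closing the contour to the left and substituting $s=\theta(x,z)$ in the residue, we obtain

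$$[z^n]\,z\theta_z(x,z)=\frac1{2\pi}\int_{-\infty}^{\infty}Z\{s(x)+iy,x\}^{-n}dy,\qquad n\ge2. \tag{2.8}$$

By the triangle inequality, $|Z\{s(x)+iy,x\}|$ exceeds $R(x)$ for $y\ne0$ and grows linearly in $|y|$. Near $y=0$,

$$\log\{Z/R(x)\}=\tfrac12\sigma^2y^2+O(|y|^3),\qquad\sigma^2=F_{ss}/(RF_z).$$

So (2.8) equals $(2\pi n\sigma^2)^{-1/2}R(x)^{-n}\{1+O(n^{-1/2})\}$, uniformly for $x$ in compact subsets of $(0,\infty)$.

Now integrate over $x$ by Laplace's method. A saddle age with $R=\zeta$ contributes

$$\zeta^{-n}n^{-1}\{\zeta/(\sigma^2R'')\}^{1/2}\{1+O(n^{-1/2})\}.$$

By (2.4) the square root equals $\zeta F_z/\sqrt\Delta$, which is the power of that age. Hence

$$v_n\triangleq\zeta^n[z^n]\log\Phi=\beta/n+O(n^{-3/2}). \tag{2.9}$$

Put $q_n=\zeta^n[z^n]\Phi\ge0$. By (2.9), $(1-w)^\beta\sum q_nw^n$ has a limit $c'\in(0,\infty)$ as $w\uparrow1$. Karamata's Tauberian theorem [Feller (1971), Section XIII.5] gives $\sum_{j\le n}q_j\sim c'n^\beta/\Gamma(\beta+1)$.

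Finally, $nq_n=\sum_{j=1}^njv_jq_{n-j}$. As $jv_j$ is bounded, $q_n=O(n^{\beta-1})$, so any fixed number of terms of this sum is negligible. As $jv_j\to\beta$, we conclude that $nq_n\sim\beta\sum_{j\le n}q_j$. □

Multiplication by a nonzero series with nonnegative coefficients and a larger radius changes only the constant in such asymptotics. So does passing from $P(N=n)$ to $P(N\ge n)$.

**3. Retirement penalties and the best tail.** We now bound $G_\pi(z)$ from below over all policies. Fix $z>1$. In the next definition, think of $\Psi(x,m)$ as the cost of working on a job of age $x$ when retirement is available at a penalty of $m$ per unit of influence.

DEFINITION 3. A *penalty function* is a map $\Psi:[0,\infty)\times[0,M]\to\mathbb R$, with $M<\infty$, which has the following properties:

(i) It is Lipschitz in $x$, uniformly in $m$.

(ii) It is concave in $m$, with $\Psi(x,0)=0$ and slope $\phi(x,m)\in[1,z]$.

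(iii) With $\eta(m)=\lambda\{\phi(0,m)-1\}$, we have for every $m$ and almost every $x$

$$K(x,m)\triangleq z+\Psi_x(x,m)+\mu(x)\{m-\Psi(x,m)\}+\int_0^m\eta(r)\phi(x,r)\,dr\ge0.$$

LEMMA 3. *For every penalty function and every policy,*

$$G_\pi(z)\ge(1-\rho)\Big\{1+\int_0^M\eta(m)\,dm\Big\}.$$

PROOF. For a list of ages $\mathbf x=(x_1,\dots,x_n)$ put

$$V(\mathbf x)=\int_0^M\Big\{\prod_j\phi(x_j,m)-1\Big\}dm\in[0,Mz^n].$$

Fix $j$. The product $\prod_{i\ne j}\phi(x_i,m)$ is nonincreasing in $m$. It therefore equals $\kappa\{(m,M]\}$ almost everywhere, for a measure $\kappa$ of mass at most $z^{n-1}$. Then $V+M=\int\Psi(x_j,m)\,\kappa(dm)$. So $V$ is Lipschitz and, for almost every $x_j$,

$$\frac{\partial V}{\partial x_j}+\mu(x_j)\{V(\mathbf x\setminus x_j)-V(\mathbf x)\}+\lambda\{V(\mathbf x,0)-V(\mathbf x)\}=\int\{K(x_j,m)-z\}\,\kappa(dm)\ge-z^n.$$

All terms on the left except the first are continuous. By approximation with staircase paths, these inequalities can therefore be integrated along any path on which the ages increase.

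The service rates sum to 1, so $V+\int_0^tz^{N(r)}dr$, stopped at $\tau$, is a submartingale. It is integrable because $N(t)-1$ is bounded by a Poisson variable. If $G_\pi(z)<\infty$, then $\liminf_{t\to\infty}E\{z^{N(t)};t<\tau\}=0$. Hence $E\int_0^\tau z^{N(t)}dt$ is at least the value of $V$ for one fresh job, which is $\lambda^{-1}\int_0^M\eta$. Now use (2.1). □

Write $L_sf=f'+\mu(1-f)+sf$. If the slope $\phi(\cdot,m)$ is uniformly Lipschitz over a range of $m$, then $K$ changes over that range at rate $L_{\eta(m)}\phi(\cdot,m)$. Direct calculation gives $L_sZ(s,\cdot)=0$.

For $s>0$ let $F(s,\infty,z)=\lambda(Ee^{sS}-1)-s\le\infty$, which is the limit of $F(s,a,z)$ as $a\to\infty$. Define

$$D(s,z)=\min_{0\le a\le\infty}F(s,a,z),\qquad u_s(x)=\inf_{b\ge x}Q(s;x,b)\in[1,z].$$

By (2.3), $u_s(x)=Z(s,x)+f(x)/\{\lambda e^{sx}H(x)\}$, where $f(x)=\inf_{b\ge x}F(s,b,z)$. Since $0\le f'\le|F_a|$ almost everywhere, $u_s$ is Lipschitz and

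$$L_su_s\ge0,\qquad\lambda\{u_s(0)-1\}=s+D(s,z). \tag{3.1}$$

The critical value of $z$ is

$$z_*=\inf_{s>0}\ \sup_{a\ge0}Z(s,a)<\infty.$$

If $z>z_*$, then $D(s,z)\ge0$ for some $s>0$. By (3.1), $\Psi=mu_s$ is then a penalty function for every $M$. Thus

$$z>z_*\ \Rightarrow\ G_\pi(z)=\infty\text{ for all }\pi;\qquad z<z_*\ \Rightarrow\ D(s,z)<0\text{ for all }s>0. \tag{3.2}$$

Applying this to FB shows that $z_*\ge\min R>1$.

The main step is to extend a penalty function across ages at which the hazard rate decreases. This forces an FB factor on every policy. Put

$$\gamma(b)=(z-1)\mu(b)-z\theta(b).$$

Where $z<R(b)$, implicit differentiation and (2.2) give

$$\theta'=-\theta_z\gamma,\qquad\gamma'=(z-1)\mu'+z\theta_z\gamma. \tag{3.3}$$

LEMMA 4. *Let $0\le a<a'<a_1\le\infty$. Suppose that $\mu'<0$ on $(a,a_1)$, and that $z<R$ and $\gamma>0$ on $[a,a']$. If $a_1<\infty$, suppose also that $a_1$ minimises $F\{\theta(a'),\cdot,z\}$. For $b\in[a,a']$ define*

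$$\phi_b(x)=\begin{cases}Z\{\theta(b),x\wedge b\},&x\le a_1,\\ u_{\theta(a')}(x),&x>a_1.\end{cases}$$

*Suppose that some penalty function satisfies $\phi(\cdot,M-)\ge\phi_a$, equals $zm$ for $a<x<a_1$, and has*

$$z\Big(1+\int_0^M\eta\Big)=(z-1)\mu(a)M. \tag{3.4}$$

*Then every policy has $G_\pi(z)\ge(1-\rho)\{M\gamma(a)/z\}\,\Phi(a,a')$.*

PROOF. Each $\phi_b$ equals $Q\{\theta(b);x,b\}$ for $x\le b$ and equals $z$ on $[b,a_1]$. It is continuous at $a_1$ because $u_{\theta(a')}(a_1)=z$. These functions are at least 1 and are uniformly Lipschitz. They are nonincreasing in $b$, because $\theta'<0$ and $F_a\{\theta(b),b,z\}<0$.

Put $m(b)=M\gamma(a)\Phi(a,b)/\gamma(b)$. By (3.3), $\gamma m'=-(z-1)\mu'm>0$, which can be written as

$$\{(z-1)\mu m\}'=z\theta m'. \tag{3.5}$$

Extend $\Psi$ to $[0,m(a')]$ by giving it slope $\phi_b$ at $m(b)$. The extension is concave in $m$, and $\eta\{m(b)\}=\theta(b)$. From (3.4) and (3.5),

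$$z\Big(1+\int_0^{m(b)}\eta\Big)=(z-1)\mu(b)m(b). \tag{3.6}$$

We check that $K\ge0$. For $b<x<a_1$ we still have $\Psi=zm$ up to $m(b)$, so

$$K\{x,m(b)\}=(z-1)\{\mu(b)-\mu(x)\}m(b)\ge0.$$

Once $b>x$, the value of $K$ stays constant, since $L_{\theta(b)}\phi_b(x)=0$. For $x>a_1$ it cannot decrease, by (3.1) and $\theta(b)\ge\theta(a')$.

The extension is thus a penalty function. The result follows from Lemma 3, (3.6) and the inequality $(z-1)\mu(a')\ge\gamma(a')$. □

DEFINITION 4. The queue satisfies *Condition S* if:

(i) $D(s,z_*)<0$ for all $s>0$ except one value $s_*$, at which it is zero;

(ii) $F(s_*,\cdot,z_*)$ has only one minimiser $a_*$ in $[0,\infty]$, with $0<a_*<\infty$ and $\mu'(a_*)<0$;

(iii) $\Delta\ne0$ at $(s_*,a_*,z_*)$.

THEOREM 5. *Under Condition S, $a_*$ is a saddle age, $R(a_*)=z_*$ and $\beta\triangleq\beta(a_*)>1$. Moreover:*

(i) *Some layered policy has $P(N\ge n)\sim cn^{\beta-1}z_*^{-n}$ with $c\in(0,\infty)$.*

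(ii) *There is $c_0>0$ such that $c(\pi)\ge c_0$ for every policy $\pi$.*

PROOF. Choose a small interval $U$ about $a_*$ on which $\mu'<0$, and write $\vartheta(x)=(1-1/z)\mu(x)$.

For $(s,z)$ near $(s_*,z_*)$ we have $F(s,x,z)>0$ for all $x\notin U$. For bounded $x$ this follows by continuity. For $x\ge A$, with $A$ large, it follows from $F\ge\lambda\{E(e^{sS};S\le A)-1\}-s$. If also $z\le z_*$, then $D(s,z)\le0$. By (2.2), the only minimiser of $F(s,\cdot,z)$ is then the point $x\in U$ with $\vartheta(x)=s$.

It follows that $D_s=F_s$ and $D_{ss}=-\Delta/F_{aa}$ at $(s_*,z_*)$. As $s_*$ maximises $D(\cdot,z_*)$, we obtain $F_s=0$ and $\Delta>0$. This proves the first assertion.

Take a short interval $[a,a']\subset U$ with $a_*$ in its interior, such that $R>z_*$ on it except at $a_*$. The strictly convex function $F(\cdot,a_*,z_*)$ has a double root at $s_*$. So $\theta(b)$ and $\vartheta(b)$ are as near $s_*$ as we wish for all $b\in[a,a']$, provided the interval is short and $z\le z_*$ is near $z_*$.

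(i) We work at $z=z_*$. Since $Q(s;x,b)$ increases strictly with $s$, (2.3) shows that minimisers of $F(s,\cdot,z_*)$ cannot decrease as $s$ decreases.

Given $s_i\ne s_*$ and a finite minimiser $b_i$ of $F(s_i,\cdot,z_*)$, put $s_{i+1}=\theta(b_i)$ and let $b_{i+1}$ minimise $F(s_{i+1},\cdot,z_*)$. By (2.5), and because $s+F$ increases with $s$,

$$R(b_i)>z_*,\qquad s_{i+1}\le s_i+D(s_i,z_*)<s_i. \tag{3.7}$$

If $s_{i+1}\ne s_*$, then $F\{\theta(b_i),b_{i+1},z_*\}<0$, and so $b_{i+1}>b_i$. For finite $b_{i+1}$ these strict inequalities persist slightly beyond $z_*$. By Lemma 1(ii), the factor of an FCFS layer $[b_i,b_{i+1})$ then converges beyond $z_*$. Since $D$ is upper semicontinuous, (3.7) shows that an infinite sequence $s_i$ can converge only to $s_*$ or to 0.

First start from $b_i=0$, which is the minimiser for large $s_i$ because $\mu$ is bounded. If $s_i>s_*$, then $b_i\le a_*$, and $b_i\ne a_*$ since $R(b_i)>z_*$. Hence $F(s_*,b_i,z_*)>0$, and convexity gives $s_{i+1}>s_*$. Thus $s_i\downarrow s_*$ and $b_i\uparrow a_*$. Use FCFS layers until some $b_p$ lies in $[a,a_*)$, and then an FB layer $[b_p,a')$.

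Now restart from the age $a'$, which is the minimiser for $s=\vartheta(a')<s_*$. If some minimiser is infinite, replace it by a large finite age at which $F<0$, and stop. Otherwise $s_i\to0$, and then $b_i\to\infty$ because $\theta(b)\ge\lambda(z_*-1)H(b)$. In either case finitely many FCFS layers lead to an age beyond which $R\ge2z_*$. Use FB from there on.

Every factor except $\Phi(b_p,a')$ converges beyond $z_*$, so Lemma 2 proves (i).

(ii) Let $z<z_*$ be near $z_*$. For $b\in[a,a']$ we have $F\{\vartheta(b),b,z\}=D\{\vartheta(b),z\}<0$. By (2.5), $\theta(b)<\vartheta(b)$, that is, $\gamma(b)>0$. In particular the minimiser $a_1\in U$ of $F\{\theta(a'),\cdot,z\}$ exceeds $a'$.

The function $F\{\theta(a),\cdot,z\}$ is positive outside $U$ and decreases to zero on $U\cap[0,a]$. So $\phi_a\le z$, by (2.2). Also $L_{\theta(a)}\phi_a\ge-\gamma(a)$. Hence $\Psi=m\phi_a$, with $M=z/\gamma(a)$, is a penalty function which meets the requirements of Lemma 4. We conclude that

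$$G_\pi(z)\ge(1-\rho)\Phi(a,a')\quad\text{for every policy }\pi. \tag{3.8}$$

Since $\sum_{n\ge0}P_\pi(N\ge n)z^n=\{zG_\pi(z)-1\}/(z-1)$, comparison with the binomial series gives

$$c(\pi)\ge\frac{z_*}{(z_*-1)\Gamma(\beta)}\limsup_{z\uparrow z_*}\,(1-z/z_*)^\beta G_\pi(z), \tag{3.9}$$

with equality when (1.1) is a finite limit. Now (3.8), (3.9) and Lemma 2 prove (ii). □

**4. Nash index policies for unimodal hazard rates.** For the following class of service laws the lower bound can be made exact.

DEFINITION 5. The hazard rate is *unimodal* if, for some $a_0\ge0$, it is strictly increasing on $[0,a_0]$, has $\mu'<0$ on $(a_0,\infty)$ and tends to zero.

This class includes the lognormal laws, and the log-logistic and Pareto (Lomax) laws with finite mean. Put $s_0=\theta(0)=\lambda(z-1)$ and

$$\bar\mu(k,z)=\int_0^ke^{s_0t}H(t)\mu(t)\,dt\Big/\int_0^ke^{s_0t}H(t)\,dt,\qquad\bar\mu(0,z)=\mu(0).$$

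The derivative of $\bar\mu$ in $k$ has the sign of $\mu-\bar\mu$. So $\bar\mu$ has a unique maximiser $k(z)$, at which $\bar\mu=\mu$. If $a_0=0$, then $k(z)=0$. Otherwise $k(z)>a_0$, and $k(z)$ is continuously differentiable by the implicit function theorem.

Let $\pi_k$ be the policy with an FCFS layer $[0,k)$ and an FB layer $[k,\infty)$. Aalto, Ayesta and Righter (2009) identified policies of this form as Gittins policies, which minimise $EN$.

THEOREM 6. *Let $\mu$ be unimodal, $1<z<z_*$ and $k=k(z)$. Then $\pi_k$ minimises $Ez^N$ over all policies, and the minimum is*

$$(1-\rho)\,\frac{\gamma(k)}{(z-1)\{\mu(k)-\lambda z\}}\,\Phi(k,\infty)<\infty. \tag{4.1}$$

PROOF. For $b>0$, (2.2) shows that $F(s_0,b,z)$ has the sign of $\lambda z-\bar\mu(b,z)$. Since $D(s_0,z)<0$, we have $\mu(k)>\lambda z$. We claim that

$$z<R(b)\quad\text{and}\quad\gamma(b)>0,\qquad b\ge k. \tag{4.2}$$

This is clear for $b=0$. For $b>0$ put $s=(1-1/z)\mu(b)$ and consider two cases.

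CASE 1. $s>s_0$. Then $F(s_0,\cdot,z)$ decreases on $[k,b]$, so $F(s_0,b,z)<0$. By (2.5), $z<R(b)$ and $\theta(b)<s_0<s$. In particular, $\theta(k)\le s_0$.

CASE 2. $s\le s_0$. By unimodality, $F(s,\cdot,z)$ is least at 0 or at $b$. Its minimum is negative, while $F(s,0,z)=s_0-s\ge0$. So $F(s,b,z)<0$, and (2.5) applies again.

This proves (4.2). By Lemmas 1 and 2, $G_{\pi_k}(z)$ is finite and equals (4.1).

For the lower bound, put $M=z/[(z-1)\{\mu(k)-\lambda z\}]$. For $m\le M$ consider the retirement problem

$$\Psi(x,m)=\inf_{b\ge x}\Big\{E\Big[\int_0^{S\wedge b-x}ze^{s_0t}dt\,\Big|\,S>x\Big]+mQ(s_0;x,b)\Big\}. \tag{4.3}$$

This is the counterpart of Glazebrook's (1993) penalty problem, with arrivals turning the discount into inflation. The function $\Psi$ is concave in $m$, vanishes at $m=0$ and has slope in $[1,z]$. Put

$$w(t)=e^{s_0t}H(t),\qquad q(t)=z-m(z-1)\{\mu(t)-\lambda z\},$$

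$$p(x)=\int_0^xwq\,dt,\qquad p_*(x)=\inf_{b\ge x}p(b).$$

Then $\Psi=zm+(p_*-p)/w$.

Since $\bar\mu\le\mu(k)$, we have $p\ge0$. So $\Psi(0,m)=zm$ and $\eta=s_0$. Differentiation now gives $K=p_*'/w$, which lies between 0 and $|q|$. Hence $\Psi$ is Lipschitz in $x$ and is a penalty function.

We check the requirements of Lemma 4 with $a=k$ and $a_1=\infty$. Equation (3.4) holds by the choice of $M$. For $x>k$ we have $q\ge0$, so $\Psi=zm$. At $m=M$ we have $p(k)=0$, so $b=x\vee k$ is optimal in (4.3). It follows that

$$\phi(x,M-)\ge Q(s_0;x,x\vee k)\ge\phi_k(x).$$

Applying Lemma 4 and letting $a'\to\infty$ gives the lower bound (4.1). □

The proof exhibits $\pi_k$ as a Nash index policy. The equivalent retirement penalty of a job of age $x$ is the largest $m$ with $\Psi(x,m)=zm$. It equals $M$ at age 0, is smaller on $(0,k)$ and equals the increasing function $m(x)$ beyond $k$. The policy serves a job of least penalty.

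THEOREM 7. *Let $\mu$ be unimodal and put $k_*=k(z_*)$. Suppose that every $b\ge k_*$ with $R(b)=z_*$ has $b>k_*$ and $R''(b)>0$. Let $\beta$ be the sum of the powers of these ages, increased by 1 if $\mu(k_*)=\lambda z_*$. Then $\beta\ge1$, and there is $c_*\in(0,\infty)$ such that*

$$P_{\pi_{k_*}}(N\ge n)\sim c_*n^{\beta-1}z_*^{-n},\qquad c(\pi)\ge c_*\ \text{ for every policy }\pi.$$

PROOF. Let $z\uparrow z_*$ in the preceding proof. We obtain $\mu(k_*)\ge\lambda z_*$ and $R\ge z_*$ on $[k_*,\infty)$. So the ages in question are saddle ages, and Lemma 2 applies to $\Phi(k_*,\infty)$.

We also obtain $\gamma\ge0$ on $[k_*,\infty)$ at $z=z_*$. In fact $\gamma(k_*)>0$. Otherwise, since $R(k_*)>z_*$, equation (3.3) would make $\gamma$ negative just beyond $k_*$.

If $\mu(k_*)>\lambda z_*$, the FCFS factor of $\pi_{k_*}$ converges beyond $z_*$, by Lemma 1(ii).

Suppose instead that $\mu(k_*)=\lambda z_*$. Then $\gamma(k_*)>0$ says that $\theta(k_*)<s_0$ at $z_*$, so $k_*>0$. In (2.7), $I$ and $Q$ are entire functions of $z$. Moreover $Q$ is the generating function of the number $X$ of jobs present after the first service in the layer, and

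$$\frac{z-Q}{z-1}=1-\sum_{j\ge0}P(X>j)z^j=I\{\bar\mu(k_*,z)-\lambda z\}. \tag{4.4}$$

Every $P(X>j)$ is positive. Hence $z_*$ is a simple zero of (4.4), and is its only zero in $|z|\le z_*$. The function $\{s_0-\theta(k_*,z)\}/(z-1)$ is analytic beyond $z_*$ and positive at $z_*$. So the FCFS factor has a simple dominant pole at $z_*$.

In both cases, multiplying the two factors gives the stated asymptotics. By (3.2), at least one factor is singular at $z_*$. Each power exceeds 1, so $\beta\ge1$.

By Theorem 6 and (3.9), it remains to show that $G_{\pi_{k(z)}}(z)/G_{\pi_{k_*}}(z)\to1$ as $z\uparrow z_*$. This is trivial if $k_*=0$. Otherwise the FB factors have ratio tending to 1, because $R(k_*)>z_*$. The two numerators in (2.6) both tend to $\gamma(k_*)>0$. Since $k(z)$ maximises $\bar\mu(\cdot,z)$, the denominators differ by

$$(z-1)\big[\bar\mu\{k(z),z\}-\bar\mu(k_*,z)\big]=O\{(z_*-z)^2\}.$$

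The denominator for $k_*$ has at worst a simple zero at $z_*$, so the ratio tends to 1. □

When $a_0>0$, this policy differs from the Gittins policy $\pi_{k(1)}$. Indeed, $H(t)[\mu(t)-\mu\{k(1)\}]$ is first negative and then positive on $[0,k(1)]$, and has integral zero. Weighting by $e^{s_0t}$ makes the integral positive, so $k_*<k(1)$. The tail-optimal policy sets a job aside sooner.

COROLLARY 8. *Suppose that $\mu'<0$ on $(0,\infty)$ and $\mu\to0$. Then $z_*=\min R$. If $R''>0$ at every minimiser of $R$, and $\beta>1$ is the sum of their powers, then*

$$\min_\pi P_\pi(N\ge n)\sim c_*n^{\beta-1}z_*^{-n}.$$

*If in addition the minimiser is unique, Condition S holds.*

PROOF. Here $\pi_{k_*}$ is FB. We have $\min R\ge z_*$ by (4.2), and the reverse inequality was noted after (3.2). The asymptotics follow from Theorem 7 and the stochastic optimality of FB quoted in Section 1.

For the last assertion, (2.2) shows that each $F(s,\cdot,z_*)$ has exactly one minimiser, which is finite and continuous in $s$. So parts (ii) and (iii) of Condition S hold at the minimiser $a_*$ of $R$, with $s_*=s(a_*)$ and $D(s_*,z_*)=0$.

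Since $D$ is concave in $z$, it is continuous in $z$, and (3.2) gives $D(\cdot,z_*)\le0$. Any zero $s$ is therefore a maximum, so $F_s=0$ at the corresponding minimiser $a$. Then $R(a)=z_*$, whence $a=a_*$ and $s=s_*$. □

EXAMPLE. Let $H(a)=(1+a)^{-\alpha}$ with $\alpha>2$, and let $\delta=1/\lambda-ES$ tend to zero. Integration by parts gives

$$Z(s,a)-1=\frac{s}{e^{sa}H(a)}\Big\{\delta+\int_a^\infty H\,dt-\int_0^a(e^{st}-1)H\,dt\Big\}.$$

Put $s=\delta r$, $1+a=y\delta^{-1/(\alpha-1)}$ and $\varepsilon=\delta^{(\alpha-2)/(\alpha-1)}$. Then $(Z-1)/\varepsilon$ converges, locally uniformly with two derivatives, to

$$f(r,y)=ry^\alpha\{1+y^{1-\alpha}/(\alpha-1)-rES^2/2\}.$$

The function $\max_rf$ has a unique, nondegenerate minimum, at $y^{\alpha-1}=(\alpha-2)/\{\alpha(\alpha-1)\}$. At that point $f_{rr}f_{yy}/f_{ry}^2=2/\alpha$.

To exclude extreme values of $y$, take $s$ to be a small multiple of $\min\{(1+a)^{-1},\,\delta+(1+a)^{1-\alpha}\}$. This gives

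$$R(a)-1\ge c\min\{1,\,\varepsilon y^\alpha(1+y^{1-\alpha})^2\}$$

with $c>0$ fixed, so the minimisers of $R$ stay in a compact range of $y$. Hence Corollary 8 and Condition S both apply for all $\rho$ near 1, and

$$\beta\to\{\alpha/(\alpha-2)\}^{1/2}\quad\text{as }\rho\uparrow1.$$

The unavoidable power of $n$ can therefore be arbitrarily large.

**5. Known service times.** When service times are known, a long job can be set aside without being served. Accordingly, we replace $F$ by

$$\hat F(s,a,z)=\lambda\{E(e^{sS};S\le a)+zH(a)-1\}-s.$$

Put $\hat Z=e^{sa}Z$, and define $\hat R$, $\hat\Delta$, saddle ages and powers from $\hat F$ and $\hat Z$ as in Section 2. Now $\hat F_a=\lambda\mu H(e^{sa}-z)$. So $e^{sa}=z$ at a saddle age, and its power is

$$\Big\{1-\frac{sE(S^2e^{sS};S\le a)}{a^2z\mu(a)H(a)}\Big\}^{-1/2}>1.$$

THEOREM 9. *Let $\hat z=\min\hat R$.*

(i) *Suppose that $\hat R''>0$ at every minimiser of $\hat R$, and let $\hat\beta>1$ be the sum of their powers. Then there is $c\in(0,\infty)$ such that*

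$$\min_\pi P_\pi(N\ge n)=P_{\mathrm{SRPT}}(N\ge n)\sim cn^{\hat\beta-1}\hat z^{-n},$$

*where the minimum is over policies which may use the service times.*

(ii) *If $a\mu(a)=1$ has at most countably many roots, the hypothesis of* (i) *holds for almost every $\lambda\in(0,1/ES)$.*

PROOF. (i) The equality is Schrage's theorem. To evaluate SRPT, start with one job and serve only jobs of size at most $a$, until none is left. Let $\hat Y_a$ be the number of jobs which remain. In this proof we write $\theta(a)=\lambda(Ez^{\hat Y_a}-1)$, which solves $\hat F=0$. Since $\hat F\le F$ for $s\ge0$, the bounds of Section 2 near $a=0$ and $a=\infty$ still hold. In particular $\hat R$ attains its minimum.

Let $0<z<1$. We have $E\hat Y_a=H(a)/\{1-\lambda E(S;S\le a)\}$. So $|\theta|$ is integrable, and $e^{a\theta(a)}$ is a probability generating function with mean at most $\rho$. It follows that

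$$d(a)\triangleq z-e^{a\theta(a)}\le-(1-\rho)(1-z).$$

Put $A(a)=\exp\int_0^a(z\theta/d)$ and $h=zA/d$. Then $h$ is bounded and $A'=\theta h$. For remaining service times $r_1<\dots<r_n$ define

$$V=\int_0^\infty\Big\{\prod_j\psi_a(r_j)-1\Big\}h(a)\,da,\qquad\psi_a(r)=\begin{cases}e^{r\theta(a)},&r\le a,\\ z,&r>a.\end{cases}$$

Ties have probability zero, and $V$ does not jump at departures. Since $\lambda\{E\psi_a(S)-1\}=\theta(a)$, the effects of arrivals and of service cancel for $a>r_1$. The drift of $V$ under SRPT is therefore

$$z^n\int_0^{r_1}\theta h\,da-z^{n-1}d(r_1)h(r_1)=-z^n.$$

Also $|V|$ is at most a constant times the workload. The mean workload at time $t\wedge\tau$ is $ES-(1-\rho)E(t\wedge\tau)$, which tends to zero. Hence $\lambda E\int_0^\tau z^{N(t)}dt=\int_0^\infty\theta h\,da$, and so $G_{\mathrm{SRPT}}(z)=(1-\rho)A(\infty)$.

Implicit differentiation gives $\theta'=-\mu\theta_zd$, whence

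$$z\theta/d=\theta+a\mu e^{a\theta}\theta_z-d'/d.$$

As $d(0)=d(\infty)=z-1$, we obtain

$$G_{\mathrm{SRPT}}(z)=(1-\rho)\exp\int_0^\infty\{\theta+a\mu(a)e^{a\theta}\theta_z\}\,da. \tag{5.1}$$

We now follow the proof of Lemma 2. In the exponent of (5.1), the coefficients of $z^n$ for $n\ge1$ are nonnegative. Since $a\mu H$ is integrable, ages away from the minimisers of $\hat R$ contribute a series which converges beyond $\hat z$. The residue calculation gives

$$[z^n]\,e^{a\theta}\theta_z=\frac1{2\pi}\int_{-\infty}^\infty e^{a(s+iy)}\hat Z(s+iy,a)^{-n-1}dy,\qquad n\ge1,$$

where $s$ maximises $\hat Z(\cdot,a)$.

Compared with Lemma 2, Laplace's method acquires the factor $a\mu e^{as}/\hat R$, which is $a\mu$ at a saddle age. There $a\mu z\hat F_z=\hat F_{sa}$, so each minimiser again contributes its power. The coefficients of the term $\theta$ are smaller by a factor $O(1/n)$. Thus (2.9) holds with $\hat z$ and $\hat\beta$, and the rest of that proof applies.

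(ii) For $s,a>0$ put

$$\Lambda(s,a)=E(Se^{sS};S\le a),\qquad W(s,a)=Ee^{s(S\wedge a)}-1-s\Lambda(s,a).$$

Neither function involves $\lambda$. At a stationary point of $\hat R$ we have $z=e^{sa}$, $W=0$ and $\Lambda=1/\lambda$. Direct calculation gives

$$W_a=se^{sa}H(a)\{1-a\mu(a)\}$$

and, at such a point,

$$W_s\Lambda_a-W_a\Lambda_s=\hat\Delta/\{\lambda^2\mu(a)\}.$$

Where $a\mu(a)\ne1$, the set $\{W=0\}$ is a $C^1$ curve. If $\hat\Delta=0$ at one of its points, then $1/\lambda$ is a critical value of $\Lambda$ on the curve. By Sard's theorem these values form a null set.

For each root $a$ of $a\mu(a)=1$, the function $W(\cdot,a)$ is entire and $W_s(0,a)=aH(a)>0$. It therefore has countably many zeros. These exclude only countably many further values of $\lambda$. □
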